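\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oB}{\overline{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\sign}{sign}

\title[Initial velocities in mean field games with cheap acceleration]{The memory of initial velocities in mean field games with cheap acceleration: optimal transport, selection and rates}
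\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what is left of the initial velocities in a mean field game of acceleration when the weight $\eps$ of the acceleration cost vanishes. The Lagrangian is $C^2$, uniformly convex and of quadratic growth, and the initial distribution is any compactly supported measure. In the limit, players who start from the same point are assigned to the optimal trajectories by a mixture of optimal transport plans, and by a single optimal plan if the point is an atom. For separated Lasry--Lions monotone games, every limit minimizes the total transport cost among all equilibria. If, in addition, a twist condition holds and the velocity laws have densities, the whole family converges to one pure equilibrium. Finally, when the initial positions satisfy a Frostman condition of dimension $d-1+\theta$, the mean influence of a player's initial velocity on the player's trajectory is $O(\eps^{\theta/2})$, and for separated, strongly monotone couplings the value functions converge at rate $\eps^{(1+\theta)/4}$. Both exponents are optimal among estimates that are uniform in the data.
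\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a singularly perturbed control problem the initial value of the fast variable is usually absorbed by a boundary layer, and the reduced solution does not depend on it (see, e.g., \cite{KKO}). The cost of the layer tends to zero, so it matters only to a controller who is indifferent between several trajectories. For a single controller this is exceptional. In a game with many players it is not: a crowd that leaves a common source and dislikes congestion spreads over routes whose costs are equalized by the equilibrium itself.

Mean field games (MFG) originate in \cite{LL,HMC}, and those with control of acceleration in \cite{CM1,AMMT}. We consider the system
\begin{equation}\label{eq:eps}
\begin{cases}
-\partial_t u^\eps+\frac1{2\eps}|D_vu^\eps|^2-\langle D_xu^\eps,v\rangle-L_0(x,v,m^\eps_t)=0,\\
\partial_t\mu^\eps_t+\langle D_x\mu^\eps_t,v\rangle-\frac1\eps\ddiv_v(\mu^\eps_tD_vu^\eps)=0,\\
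\mu^\eps_0=\mu_0,\quad u^\eps(T,x,v)=g(x,m^\eps_T)
\end{cases}
\end{equation}
on $[0,T]\times\R^{2d}$, where $m^\eps_t$ is the space marginal of $\mu^\eps_t$. For absolutely continuous $\mu_0$, Mendico \cite{Me} proved that a subsequence of $(u^\eps,m^\eps)$ converges to a solution of the classical system
\begin{equation}\label{eq:zero}
\begin{cases}
-\partial_tu^0+H_0(x,D_xu^0,m^0_t)=0,\\
\partial_tm^0_t-\ddiv\big(m^0_tD_pH_0(x,D_xu^0,m^0_t)\big)=0,\\
m^0_0=m_0,\quad u^0(T,x)=g(x,m^0_T),
\end{cases}
\end{equation}
with $H_0(x,p,m)=\sup_v\{-\langle p,v\rangle-L_0(x,v,m)\}$. Cannarsa and Mendico \cite{CM2} then used the nonlinear adjoint method to obtain rates for singularly perturbed Hamilton--Jacobi equations, of order $\sqrt\eps$ in the present scaling, with an application to MFG of acceleration. A different cheap control limit, which leads to flocking models, is studied in \cite{BaC}.

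Write $\mu_0=m_0(dx)\rho_x(dv)$. The velocity laws $\rho_x$ do not appear in \eqref{eq:zero}. Our question is: \emph{what does the limit remember of them?} It splits into three problems, which we now state together with our answers. The standing assumptions on $L_0$ and $g$ are {\bf (H1)}--{\bf (H3)} below, and $\mu_0$ only needs to have compact support.

\begin{enumerate}
\item {\bf Which player takes which trajectory?} A player with initial state $(x,v)$ follows, in the limit, a curve with some other initial velocity $w$. We show that the conditional law of $(v,w)$ given $x$ is an optimal transport plan at every atom of $m_0$, and a mixture of optimal plans at almost every other point (Theorem \ref{thm:1}). No monotonicity is needed. The transport cost $c(x,v,w)$ is the cost of the initial layer. For $L_0=\frac12|v|^2+F(x,m)$ it equals $\frac12|v-w|^2$, and the layer at an atom runs along a Wasserstein geodesic. Every Brenier map between compactly supported measures occurs in this way, and the mixtures cannot be avoided (Examples \ref{ex:brenier} and \ref{ex:mix}).

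\item {\bf Which equilibrium is selected?} Suppose that $L_0=L(x,v)+F(x,m)$ and that the game is monotone, not necessarily strictly. Then every limit minimizes the total transport cost among all equilibria (Theorem \ref{thm:2}). For $L=\frac12|v|^2$ this says that the initial velocities are projected, in the Wasserstein distance, onto the set of equilibrium velocities. If $c$ satisfies the twist condition and the $\rho_x$ have densities, the minimizer is unique and pure. The whole family then converges, even when the limit game has a continuum of equilibria. A similar principle holds for minimizers of potential games, where it can be nontrivial even for smooth $\mu_0$ (Example \ref{ex:smooth}).

\item {\bf How fast is the velocity forgotten?} Suppose that $m_0$ has Frostman dimension $d-1+\theta$, or a density in $L^{1/(1-\theta)}$. Then the mean influence of $v$ on the trajectory is $O(\eps^{\theta/2})$. For separated, strongly monotone games we also get $|u^\eps-u^0|\le C\eps^{(1+\theta)/4}$ (Theorem \ref{thm:3}). These bounds hold in the presence of shocks, and neither exponent can be improved uniformly in the data. In particular, the uniform rate $\sqrt\eps$ survives the coupling for $\theta=1$ and fails for every $\theta<1$.
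\end{enumerate}

The three results rest on an expansion of the individual cost, in which each optimal trajectory is split into an approximate classical extremal and a layer (Propositions \ref{prop:min} and \ref{prop:exp}). The remainder is $O(\eps)$ uniformly in the mean field. This uniformity is needed because the effect we look for has size $\sqrt\eps$, whereas the coupling may differ from its limit by much more.

Several ideas come from elsewhere. Blanchet and Carlier \cite{BlC} related static Cournot--Nash equilibria to optimal transport. The purification of mixed equilibria by small private payoff terms goes back to Harsanyi \cite{Ha}; here such terms are produced by the dynamics. Our selection arguments follow the pattern of Browder's regularization of monotone variational inequalities \cite{Bro} and of developments by $\Gamma$-convergence \cite{AB}. The control of near-singularities of a convex function by its Laplacian, used in Lemma \ref{lem:omega}, is in the spirit of Carlier, Delalande and M\'erigot \cite{CDM}. Other selection mechanisms for MFG are studied in \cite{CD,GMT,Gr}. We are not aware of earlier work on selection by initial velocities.

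\medskip
Section \ref{sec:not} collects notation and facts on optimal transport. Section \ref{sec:set} contains the assumptions and the three main results, which are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}. Section \ref{sec:ex} gives the examples.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Notation}
\begin{itemize}
\item $B_r(x)$ is the open ball of $\R^d$, $B_r=B_r(0)$, and $\dirac_x$ is the Dirac mass at $x$.
\item $\PP(X)$ is the set of Borel probability measures on $X$, and $\sharp$ denotes push-forward. $\PP_1(\R^d)$ is the set of those with finite first moment, endowed with the Wasserstein distance $d_1$. The quadratic Wasserstein distance is $d_2$.
\item $\Gamma=C^1([0,T];\R^d)$, with norm $\|\cdot\|_{C^1}$.
\item We always take $0<\eps\le\min\{1,T^2\}$ and write $\delta=\sqrt\eps$.
\item By \emph{interpolation} we mean the inequality $\|y'\|_\infty\le 2l^{-1}\|y\|_\infty+l\|y''\|_\infty$ on an interval of length $l$.
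\end{itemize}

\subsection{Optimal transport}
Let $c(v,w)$ be locally Lipschitz. A compactly supported $\varpi\in\PP(\R^d\times\R^d)$ is \emph{$c$-optimal} if it minimizes $\int c\,d\varpi$ among the measures with the same marginals. We use the following facts, see \cite[Chapters 5 and 10]{Vi}.
\begin{itemize}
\item For marginals supported in a fixed compact set, the minimal cost depends continuously on the marginals and on $c$, and an optimal plan can be chosen measurably in these data.
\item Suppose that $D_vc$ is continuous, that $w\mapsto D_vc(v,w)$ is injective for all $v$, and that the first marginal is absolutely continuous. Then every optimal plan is concentrated on the graph of a map $v\mapsto w$. For $c=\frac12|v-w|^2$ this is the Brenier map, the gradient of a convex function \cite{Bre}.
\end{itemize}

\section{Setting and main results}\label{sec:set}

Fix $M,R\ge1$. Let $\mu_0=m_0(dx)\rho_x(dv)$ be any probability measure on $\oB_R\times\oB_R$. On $L_0:\R^{2d}\times\PP_1(\R^d)\to\R$ and $g:\R^d\times\PP_1(\R^d)\to\R$ we make three assumptions.
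\begin{itemize}
\item[{\bf (H1)}] $L_0$ and $g$ are $C^2$ in the Euclidean variables. They and these derivatives are jointly continuous in all variables.
\item[{\bf (H2)}] $M^{-1}\Id\le D^2_{vv}L_0\le M\,\Id$, and
\begin{gather*}
|L_0(x,0,m)|+|D_vL_0(x,0,m)|\le M,\qquad |D_xg|+|D^2_{xx}g|\le M,\\
|D_xL_0|+|D^2_{xx}L_0|+|D^2_{xv}L_0|\le M(1+|v|^2).
\end{gather*}
\item[{\bf (H3)}] $|D_vL_0(x,v,m)-D_vL_0(x,v,m')|\le M(1+|v|^2)\,d_1(m,m')$.
\end{itemize}
Compared with \cite{Me}, we ask more regularity of the costs and none of $\mu_0$.

Since $\mu_0$ may be singular, we use the Lagrangian formulation of \cite{CM1}. For a flow $m\in C([0,T];\PP_1(\R^d))$ and $\gamma\in\Gamma$ set
\[
J_m(\gamma)=\int_0^TL_0(\gamma,\dot\gamma,m_t)\,dt+g(\gamma(T),m_T),\qquad
J^\eps_m(\gamma)=J_m(\gamma)+\frac\eps2\int_0^T|\ddot\gamma|^2dt,
\]
with $J^\eps_m=+\infty$ outside $H^2$. We minimize $J^\eps_m$ \emph{from $(x,v)$}, that is, subject to $\gamma(0)=x$ and $\dot\gamma(0)=v$. We minimize $J_m$ \emph{from $x$}, subject only to $\gamma(0)=x$.

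A \emph{profile} is a probability measure $\eta$ on triples $(x,v,\gamma)\in\R^{2d}\times\Gamma$ such that $(x,v)$ has law $\mu_0$, $\gamma(0)=x$ a.e., and $\int\|\gamma\|_{C^1}d\eta<\infty$. Its flow $m^\eta_t$ is the law of $\gamma(t)$.
\begin{itemize}
\item $\eta$ is an \emph{$\eps$-equilibrium} if a.e.\ $\gamma$ minimizes $J^\eps_{m^\eta}$ from $(x,v)$. These are the exact equilibria of the game \eqref{eq:eps}.
\item $\eta$ belongs to $\EE$ if a.e.\ $\gamma$ minimizes $J_{m^\eta}$ from $x$. These are the equilibria of the game \eqref{eq:zero}. Here $v$ is a passive label, which may be coupled with $\gamma$ in any way.
\end{itemize}
The usual application of Kakutani's theorem gives the existence of $\eps$-equilibria, as in \cite[Section 4]{CM1}. Throughout, $\eta^\eps$ is an arbitrary one. We write $m^\eps$ for its flow, $\mu^\eps_t$ for the law of $(\gamma(t),\dot\gamma(t))$, and $u^\eps(t,x,v)$ for the value function of $J^\eps_{m^\eps}$ on $[t,T]$. Likewise, $u_m(t,x)$ is the value function of $J_m$, and $U_m=u_m(0,\cdot)$. Convergence of $\eta^\eps$ means narrow convergence, with the uniform topology on curves.

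\subsection{Assignment of players to trajectories}
Let $\ell_x(v)=L_0(x,v,m_0)$, and let
\[
E_x(z,w)=\ell_x(z)-\ell_x(w)-\langle D\ell_x(w),z-w\rangle
\]
be its Weierstrass excess function. We define
\begin{equation}\label{eq:c}
\begin{gathered}
I_{x,w}(\xi)=\int_0^\infty\Big(\frac12|\xi'(s)|^2+E_x(w+\xi(s),w)\Big)ds,\\
c(x,v,w)=\min\big\{I_{x,w}(\xi):\ \xi\in H^1(0,\infty;\R^d),\ \xi(0)=v-w\big\},
\end{gathered}
\end{equation}
and denote by $\xi_{x,v,w}$ the minimizer. If $\ell_x$ is a quadratic polynomial with Hessian $A$, then
\begin{equation}\label{eq:quad}
\xi_{x,v,w}(s)=e^{-sA^{1/2}}(v-w),\qquad c(x,v,w)=\tfrac12\langle A^{1/2}(v-w),v-w\rangle .
\end{equation}
For a profile $\eta$ we denote by $\pi=m_0(dx)\pi_x(dv,dw)$ the law of $(x,v,\dot\gamma(0))$.

\begin{theorem}[{\bf Main result 1}]\label{thm:1}
Assume {\bf (H1)}--{\bf (H3)}. Every sequence $\eps\downarrow0$ has a subsequence along which $\eta^\eps$ converges. Every limit $\eta$ belongs to $\EE$ and has the following properties.
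\begin{itemize}
\item[$(i)$] If $x$ is an atom of $m_0$, then $\pi_x$ is $c(x,\cdot,\cdot)$-optimal.
\item[$(ii)$] For $m_0$-a.e.\ $x$ we have $\pi_x=\int\varpi\,Q_x(d\varpi)$, where $Q_x$ is a probability measure on the $c(x,\cdot,\cdot)$-optimal plans with first marginal $\rho_x$.
\item[$(iii)$] Along the same subsequence, for each $s\ge0$,
\[
\mu^\eps_{s\sqrt\eps}\longrightarrow\big(x,\,w+\xi_{x,v,w}(s)\big)\sharp\pi .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $L_0=\frac12|v|^2+F(x,m)$ the velocity in $(iii)$ is $e^{-s}v+(1-e^{-s})w$. At an atom, the layer is therefore McCann's displacement interpolation \cite{Mc} between $\rho_x$ and the law of the equilibrium velocities. Note also that, by $(iii)$, the measures $\mu^\eps_t$ cannot converge uniformly up to $t=0$ unless $v=w$ holds $\pi$-a.e.
\end{remark}

\subsection{Selection of the equilibrium}
We call $L_0$ \emph{separated} if $L_0=L(x,v)+F(x,m)$ with $L\in C^2$. In that case $c$ depends only on $L$. We consider the following conditions.
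\begin{itemize}
\item[{\bf (M)}] $L_0$ is separated, and $\int(f(x,m)-f(x,m'))\,d(m-m')\ge0$ for $f=F,g$ and all $m,m'$.
\item[{\bf (P)}] $L_0$ is separated, and $F,g$ have potentials $\mathcal F,\mathcal G$. That is,
\[
\mathcal F(m')-\mathcal F(m)=\int_0^1\!\!\int F(x,m+\tau(m'-m))\,d(m'-m)\,d\tau,
\]
and likewise for $\mathcal G$ and $g$.
\item[{\bf (T)}] For all $x,v$ the map $w\mapsto D_vc(x,v,w)$ is injective.
\end{itemize}
By Lemma \ref{lem:twist}, the twist condition {\bf (T)} holds when $d=1$, when each $\ell_x$ is quadratic, and when $\alpha\Id\le D^2\ell_x\le7\alpha\Id$ for some $\alpha=\alpha(x)>0$. We do not claim that it always holds. Under {\bf (P)} we set, for $\eps\ge0$,
\[
\Phi^\eps(\eta)=\int\!\!\int_0^T\Big(\frac\eps2|\ddot\gamma|^2+L(\gamma,\dot\gamma)\Big)dt\,d\eta+\int_0^T\mathcal F(m^\eta_t)\,dt+\mathcal G(m^\eta_T).
\]
The selection is governed by the functional
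\[
\CC(\eta)=\int c(x,v,\dot\gamma(0))\,d\eta .
\]

\begin{theorem}[{\bf Main result 2}]\label{thm:2}
Assume {\bf (H1)}--{\bf (H3)}.
\begin{itemize}
\item[$(i)$] Under {\bf (M)}, every limit of $\eta^\eps$ minimizes $\CC$ over $\EE$, and $\pi_x$ is $c(x,\cdot,\cdot)$-optimal for $m_0$-a.e.\ $x$.
\item[$(ii)$] Assume {\bf (M)}, {\bf (T)} and that $\rho_x$ is absolutely continuous for $m_0$-a.e.\ $x$. Then $\CC$ has a unique minimizer over $\EE$, and it is concentrated on the graph of a map $(x,v)\mapsto\gamma_{x,v}$. As $\eps\downarrow0$, without extraction,
\begin{gather*}
\int\|\gamma-\gamma_{x,v}\|_\infty\,d\eta^\eps\to0,\\
\eps^{-1/2}D_vu^\eps(0,x,v)\to D_vc(x,v,\dot\gamma_{x,v}(0))\quad\text{in }L^1(\mu_0).
\end{gather*}
\item[$(iii)$] Assume {\bf (P)}, and that each equilibrium $\eta^\eps$ minimizes $\Phi^\eps$ among the profiles with $\dot\gamma(0)=v$. Then every limit minimizes $\Phi^0$ over $\EE$, and minimizes $\CC$ among all such minimizers.
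\end{itemize}
\end{theorem}

\begin{remark}
Let $L=\frac12|v|^2$, and let $\nu_x$ be the law of $\dot\gamma(0)$ given $x$. By $(i)$, the selected equilibrium minimizes $\int d_2(\rho_x,\nu_x)^2\,m_0(dx)$. In $(ii)$ we have $\dot\gamma_{x,v}(0)=D\phi_x(v)$, where $\phi_x$ is convex and $D\phi_x\sharp\rho_x=\nu_x$. Hence $\eps^{-1/2}D_vu^\eps(0,x,v)\to v-D\phi_x(v)$: the corrector in the fast variable is given by a Monge--Amp\`ere equation, in the weak sense of Brenier.
\end{remark}

\subsection{Rates of convergence}
Let $\theta\in[0,1]$ and $N,\kappa>0$.
\begin{itemize}
\item[{\bf (D$_\theta$)}] If $\theta>0$, then either $m_0(\oB_r(y))\le Nr^{d-1+\theta}$ for all $y$ and $r$, or $m_0$ has a density of norm at most $N$ in $L^{1/(1-\theta)}$. If $\theta=0$, nothing is assumed.
\item[{\bf (SM)}] $L_0$ is separated and, for $f=F,g$ and all $m,m'$,
\[
\int(f(x,m)-f(x,m'))\,d(m-m')\ge\kappa\|f(\cdot,m)-f(\cdot,m')\|^2_{W^{1,\infty}}.
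\]
\end{itemize}
By the Cauchy--Schwarz inequality, {\bf (SM)} holds for $f=f_0(x)+k*m$ with $k\in C^2$ even and positive definite.

Let $\Omega^\eps(x)$ be the diameter, in the uniform norm, of the set of all minimizers of $J^\eps_{m^\eps}$ from points of $\{x\}\times\oB_R$. It measures how much a player at $x$ can be influenced by the initial velocity.

\begin{theorem}[{\bf Main result 3}]\label{thm:3}
Assume {\bf (H1)}--{\bf (H3)} and {\bf (D$_\theta$)}. The constants $C$ below depend only on $d,M,R,T,N$ and, in $(ii)$, on $\kappa$.
\begin{itemize}
\item[$(i)$] $\int\Omega^\eps\,dm_0\le C\eps^{\theta/2}$.
\item[$(ii)$] Assume {\bf (SM)}. Let $m^0$ be the flow of any element of $\EE$, and let $u^0=u_{m^0}$. Then, for $t\in[0,T]$, $x\in\R^d$ and $|v|\le R$,
\[
|u^\eps(t,x,v)-u^0(t,x)|\le C\eps^{(1+\theta)/4},\qquad d_1(m^\eps_t,m^0_t)\le C\eps^{\theta(1+\theta)/4}.
\]
\item[$(iii)$] For every $\theta\in[0,1]$, and already for $d=1$, neither of the exponents $\theta/2$ and $(1+\theta)/4$ can be increased with constants of this kind.
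\end{itemize}
\end{theorem}

For a bounded density all three bounds are of order $\sqrt\eps$. We do not claim that the exponent for $d_1$ is optimal.

\section{Proof of Theorem \ref{thm:1}}\label{sec:p1}

We first study the layer problem \eqref{eq:c}. We then split each optimal trajectory into a slow part and a layer, and expand its cost. From now on {\bf (H1)}--{\bf (H3)} are in force, and $C$ denotes constants that depend only on $d,M,R,T$, and in Section \ref{sec:p3} also on $N,\kappa$. Except in the next lemma, $\lambda=M^{-1/2}$.

\begin{lemma}\label{lem:comp}
Let $\lambda>0$ and $S\in(0,\infty]$. Let $z\in W^{2,\infty}(0,S;\R^d)$ solve $z''=A(s)z+f$, with $A\ge\lambda^2\Id$ and $|f|\le k$. If $S<\infty$, assume that $z(S)=0$ or $z'(S)=0$. Then
\[
|z|\le|z(0)|\,\phi+k\lambda^{-2}(1-\phi),
\]
where $\phi(s)=\cosh(\lambda(S-s))/\cosh(\lambda S)\le2e^{-\lambda s}$, and $\phi(s)=e^{-\lambda s}$ if $S=\infty$.
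\end{lemma}
\begin{proof}
The right-hand side $b\ge0$ solves $b''=\lambda^2b-k$ and $b(0)=|z(0)|$, with $b'(S)=0$ if $S<\infty$. Where $z\ne0$ we have $|z|''\ge\lambda^2|z|-k$. So $y=|z|-b$ vanishes at $0$ and satisfies $y''\ge\lambda^2y$ wherever $y>0$. If $y$ became positive, it would stay positive, convex and with positive derivative up to $S$. This contradicts the condition at $S$ if $S<\infty$, and the boundedness of $z$ if $S=\infty$.
\end{proof}

\begin{lemma}\label{lem:cell}
Problem \eqref{eq:c} has a unique minimizer $\bar\xi=\xi_{x,v,w}$. It solves $\bar\xi''=D\ell_x(w+\bar\xi)-D\ell_x(w)$, and
\begin{gather}
|\bar\xi(s)|+|\bar\xi'(s)|+|\bar\xi''(s)|\le C|v-w|e^{-\lambda s},\label{eq:decay}\\
I_{x,w}(\xi)\ge c(x,v,w)+\tfrac1{2M}\|\xi-\bar\xi\|_{H^1}^2\quad\text{if }\xi(0)=v-w.\label{eq:strong}
\end{gather}
The function $c$ is Lipschitz on each bounded set, with a constant depending only on the set and on $M$. It is differentiable in $v$, with $D_vc=-\bar\xi'(0)$. Both $D_vc$ and $\bar\xi(s)$ are continuous in $(x,v,w)$.
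\end{lemma}
\begin{proof}
The functional $I_{x,w}$ is continuous and $M^{-1}$-strongly convex on $H^1$. This gives existence, uniqueness, the equation and \eqref{eq:strong}. The equation has the form $\bar\xi''=A(s)\bar\xi$ with $M^{-1}\Id\le A\le M\,\Id$. So \eqref{eq:decay} follows from Lemma \ref{lem:comp} and interpolation.

On bounded sets, the first derivatives in $(x,w,\xi)$ of
\[
E_x(w+\xi,w)=\int_0^1\langle D\ell_x(w+\tau\xi)-D\ell_x(w),\xi\rangle\,d\tau
\]
are bounded by a constant times $|\xi|$. Using $\bar\xi+(v'-w'-v+w)e^{-s}$ as a competitor at $(x',v',w')$, we obtain the Lipschitz bound. By \eqref{eq:strong} at $(x',v',w')$, the same competitor shows that $\bar\xi$ depends continuously on $(x,v,w)$ in $H^1$. By \eqref{eq:decay} and interpolation, it does so in $C^1$ as well.

Finally, $v'\mapsto c(x,v',w)$ is convex. At $v$ it is touched from above by $v'\mapsto I_{x,w}(\bar\xi+(v'-v)e^{-s})$, whose gradient at $v$ is $-\bar\xi'(0)$ by an integration by parts. Hence it is differentiable at $v$, with that gradient.
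\end{proof}

For a flow $m$ and $\sigma\in\Gamma$ define
\begin{gather*}
P_{m,\sigma}(t)=-D_xg(\sigma(T),m_T)-\int_t^TD_xL_0(\sigma,\dot\sigma,m_\tau)\,d\tau,\\
\RR_m(\sigma)=\max_{t\in[0,T]}|D_vL_0(\sigma(t),\dot\sigma(t),m_t)-P_{m,\sigma}(t)|.
\end{gather*}
The first variation of $J_m$ at $\sigma$, in a direction $h$ with $h(0)=0$, is
\begin{equation}\label{eq:var}
\int_0^T\langle D_vL_0(\sigma,\dot\sigma,m_t)-P_{m,\sigma},\dot h\rangle\,dt .
\end{equation}
In particular, $\RR_m$ vanishes at the minimizers of $J_m$.

\begin{proposition}\label{prop:min}
There are constants $K_0\le K$, depending only on $d,M,R,T$, with the following properties. Let $m$ be a flow. Let $\gamma$ minimize $J^\eps_m$ from $(x,v)$, where $|v|\le R$, and let $\sigma$ minimize $J_m$ from any point.
\begin{itemize}
\item[$(a)$] $|\dot\gamma|\le K_0$ and $|\dot\sigma|\le K_0$.
\item[$(b)$] If $m$ is $K_0$-Lipschitz, then $|\ddot\sigma|\le K$. Moreover, there is a curve $\hat\gamma\in W^{2,\infty}$, depending continuously on $\gamma$ in $\Gamma$, such that
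\[
\hat\gamma(0)=x,\qquad|\dot{\hat\gamma}|\le K,\qquad|\ddot{\hat\gamma}|\le K,\qquad\RR_m(\hat\gamma)\le C\delta,
\]
and such that $h=\gamma-\hat\gamma$ satisfies
\begin{equation}\label{eq:h}
h(0)=0,\qquad|\dot h(t)|+\delta|\ddot h(t)|\le C\big(e^{-\lambda t/\delta}+\delta\big).
\end{equation}
\end{itemize}
The bounds on $\sigma$ also hold for minimizers on a subinterval $[t,T]$.
\end{proposition}

We will often use that \eqref{eq:h} implies
\begin{equation}\label{eq:h2}
\|h\|_\infty\le\|\dot h\|_{L^1}\le C\delta,\qquad\|\ddot h\|_{L^1}\le C.
\end{equation}

\begin{proof}
Comparison with the line $x+tv$ gives $\int_0^T|\dot\gamma|^2dt\le C$. Hence $P=P_{m,\gamma}$ satisfies $|P|\le C$. Set $S=T/\delta\ge1$ and $V(s)=\dot\gamma(\delta s)$. By \eqref{eq:var}, the Euler--Lagrange equation and its boundary conditions are
\begin{equation}\label{eq:EL}
V''=D_vL_0(\gamma(\delta s),V,m_{\delta s})-P(\delta s),\qquad V(0)=v,\quad V'(S)=0.
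\end{equation}
The right-hand side has the form $A(s)V+f$ with $A\ge\lambda^2\Id$ and $|f|\le C$. Lemma \ref{lem:comp} gives $|V|\le K_0$. Then $|V''|\le C$ and, by interpolation, $|V'|\le C$. Also $|\dot P|\le C$.

Now let $m$ be $K_0$-Lipschitz. By {\bf (H2)} and {\bf (H3)} the right-hand side of \eqref{eq:EL} is Lipschitz in $s$, and $Z=V'$ satisfies a.e.
\[
Z''=D^2_{vv}L_0\,Z+f,\qquad|f|\le C\delta,\qquad Z(S)=0.
\]
Lemma \ref{lem:comp} bounds $|Z|$, and then $|Z''|$, by $C(e^{-\lambda s}+\delta)$. Interpolating on unit intervals, we get
\begin{equation}\label{eq:V}
|V'(s)|+|V''(s)|\le C(e^{-\lambda s}+\delta).
\end{equation}
Define $W(t)$ by $D_vL_0(\gamma(t),W(t),m_t)=P(t)$. By {\bf (H2)} and {\bf (H3)}, $W$ is bounded by $C$ and $C$-Lipschitz. By \eqref{eq:EL},
\[
|V(s)-W(\delta s)|\le M|V''(s)|.
\]
So $\hat\gamma(t)=x+\int_0^tW$ satisfies \eqref{eq:h}, in view of \eqref{eq:V}. By \eqref{eq:h2}, both $P_{m,\hat\gamma}$ and $D_vL_0(\hat\gamma,W,m_t)$ are within $C\delta$ of $P$. This gives $\RR_m(\hat\gamma)\le C\delta$.

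For $\sigma$, comparison with a constant curve gives $|P_{m,\sigma}|\le C$. Since $D_vL_0(\sigma,\dot\sigma,m_t)=P_{m,\sigma}$, the velocity $\dot\sigma$ is estimated in the same way as $W$.
\end{proof}

We call a flow \emph{admissible} if it is $K_0$-Lipschitz and starts at $m_0$. We set
\[
\Sigma=\{\sigma\in W^{2,\infty}:\ |\sigma(0)|\le R,\ |\dot\sigma|\le K,\ |\ddot\sigma|\le K\},
\]
a compact subset of $\Gamma$. By Proposition \ref{prop:min}, the flows of all equilibria are admissible, and the elements of $\EE$ are carried by $\Sigma$. So is the image $\hat\eta^\eps$ of $\eta^\eps$ under $(x,v,\gamma)\mapsto(x,v,\hat\gamma)$.

\begin{proposition}\label{prop:exp}
Let $m$ be admissible, let $\sigma\in\Sigma$, and let $h\in W^{2,\infty}$ satisfy \eqref{eq:h}. Set $x=\sigma(0)$, $w=\dot\sigma(0)$ and $S=T/\delta$. Let $\xi(s)=\dot h(\delta s)$ for $s\le S$, and $\xi(s)=\xi(S)e^{S-s}$ for $s\ge S$. Then
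\[
\big|J^\eps_m(\sigma+h)-J_m(\sigma)-\delta I_{x,w}(\xi)\big|\le C\delta\big(\delta+\RR_m(\sigma)\big).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:h2},
\[
\frac\eps2\int_0^T|\ddot\sigma+\ddot h|^2dt=\frac\delta2\int_0^S|\xi'|^2ds+O(\delta^2).
\]
Next, with the derivatives evaluated at $(\sigma,\dot\sigma,m_t)$,
\begin{multline*}
L_0(\sigma+h,\dot\sigma+\dot h,m_t)-L_0(\sigma,\dot\sigma,m_t)\\
=\langle D_xL_0,h\rangle+\langle D_vL_0,\dot h\rangle+e(t)+O(|h|^2+|h||\dot h|),
\end{multline*}
where
\[
e(t)=\int_0^1\langle D_vL_0(\sigma,\dot\sigma+\tau\dot h,m_t)-D_vL_0(\sigma,\dot\sigma,m_t),\dot h\rangle\,d\tau .
\]
By \eqref{eq:h2}, the error terms and the second order term of $g$ contribute $O(\delta^2)$. The linear terms, with that of $g$, add up to \eqref{eq:var}, whose absolute value is at most $C\delta\RR_m(\sigma)$.

The point $(\sigma(t),\dot\sigma(t),m_t)$ is within $Ct$ of $(x,w,m_0)$. Moreover, both $e(t)$ and $E_x(w+\dot h,w)$ are $O(|\dot h|^2)$. Therefore
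\[
|e(t)-E_x(w+\dot h(t),w)|\le C\min\{t|\dot h(t)|,|\dot h(t)|^2\}\le C\big(te^{-\lambda t/\delta}+\delta^2\big).
\]
In the last step we used the first entry of the minimum when $e^{-\lambda t/\delta}\ge\delta$, and the second otherwise. The right-hand side has integral $O(\delta^2)$. Finally $|\xi(S)|\le C\delta$, so the part of $I_{x,w}(\xi)$ over $(S,\infty)$ is $O(\delta^2)$.
\end{proof}

Given $\sigma\in\Sigma$ with $\sigma(0)=x$, and $|v|\le R$, we attach a layer to $\sigma$ by setting
\[
\sigma^\eps(t)=\sigma(t)+\int_0^t\xi_{x,v,\dot\sigma(0)}(\tau/\delta)\,d\tau .
\]
This curve starts from $(x,v)$, and $\sigma^\eps-\sigma$ satisfies \eqref{eq:h} by \eqref{eq:decay}.

\begin{corollary}\label{cor:UL}
Let $m,m'$ be admissible, let $\gamma$ minimize $J^\eps_m$ from $(x,v)\in\oB_R\times\oB_R$, and set $w=\dot{\hat\gamma}(0)$. For every $\sigma\in\Sigma$ with $\sigma(0)=x$,
\begin{gather}
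J^\eps_m(\gamma)\le J^\eps_m(\sigma^\eps)\le J_m(\sigma)+\delta c(x,v,\dot\sigma(0))+C\delta(\delta+\RR_m(\sigma)),\label{eq:U}\\
J^\eps_{m'}(\gamma)\ge J_{m'}(\hat\gamma)+\delta c(x,v,w)-C\delta(\delta+\RR_{m'}(\hat\gamma)),\label{eq:L}\\
|\dot\gamma(t)-\dot{\hat\gamma}(t)-\xi_{x,v,w}(t/\delta)|\le C\delta^{1/2}\quad\text{for all }t\in[0,T].\label{eq:layer}
\end{gather}
\end{corollary}
\begin{proof}
For \eqref{eq:U}, apply Proposition \ref{prop:exp} to $\sigma$ and $\sigma^\eps-\sigma$. For \eqref{eq:L}, apply it with the flow $m'$ to $\hat\gamma$ and $h=\gamma-\hat\gamma$. The corresponding $\xi$ has $\xi(0)=v-w$, so $I_{x,w}(\xi)\ge c(x,v,w)$.

Now take $m'=m$ in the latter expansion and compare it with \eqref{eq:U} for $\sigma=\hat\gamma$. As $\RR_m(\hat\gamma)\le C\delta$, we get $I_{x,w}(\xi)\le c(x,v,w)+C\delta$. Then \eqref{eq:layer} follows from \eqref{eq:strong} and the embedding $H^1\subset L^\infty$.
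\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The measures $\hat\eta^\eps$ live on the compact set $\oB_R\times\oB_R\times\Sigma$. Along a subsequence they converge there to a profile $\eta$. Since $\|\gamma-\hat\gamma\|_\infty\le C\delta$, the measures $\eta^\eps$ converge to $\eta$ as well, and every limit of $\eta^\eps$ arises in this way. Moreover $m^\eps\to m:=m^\eta$ uniformly in time, so $m$ is admissible. By {\bf (H1)},
\begin{equation}\label{eq:unif}
J_{m^\eps}\to J_m\quad\text{and}\quad\RR_{m^\eps}\to\RR_m\qquad\text{uniformly on }\Sigma .
\end{equation}
By \eqref{eq:U} and \eqref{eq:L}, we have $J_{m^\eps}(\hat\gamma)\le J_{m^\eps}(\sigma)+C\delta$ for all $\sigma\in\Sigma$ with $\sigma(0)=x$. Taking for $\sigma$ a minimizer of $J_m$, we find in the limit $\int J_m\,d\eta\le\int U_m\,dm_0$. Thus $\eta\in\EE$.

Let $\pi^\eps=m_0(dx)\pi^\eps_x$ be the law of $(x,v,\dot{\hat\gamma}(0))$ under $\eta^\eps$. Then $\pi^\eps\to\pi$, and $(iii)$ follows from \eqref{eq:layer} and Lemma \ref{lem:cell}.

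We now show that $\pi^\eps_x$ is almost optimal. For $\varpi\in\PP(\oB_R\times\oB_K)$, let $\operatorname{gap}(x,\varpi)\ge0$ be the difference between $\int c(x,\cdot,\cdot)\,d\varpi$ and the minimal cost for the same marginals. It is a continuous function. Fix $x$ and set
\[
\varphi(v)=\delta^{-1}u^\eps(0,x,v),\qquad\psi(w)=\inf_{|v'|\le R}\{c(x,v',w)-\varphi(v')\}.
\]
The function $\varphi$ is Lipschitz on $\oB_R$, as one sees by adding $t(v'-v)$ to a minimizer. Let $\gamma$ be optimal from $(x,v)$ and let $w=\dot{\hat\gamma}(0)$. We apply \eqref{eq:U} at $(x,v')$ with $\sigma=\hat\gamma$, and \eqref{eq:L} at $(x,v)$. Since $\RR_{m^\eps}(\hat\gamma)\le C\delta$, we obtain for all $|v'|\le R$
\[
\varphi(v')-c(x,v',w)-C\delta\le\delta^{-1}J_{m^\eps}(\hat\gamma)\le\varphi(v)-c(x,v,w)+C\delta .
\]
Hence $c\le\varphi+\psi+C\delta$ holds $\pi^\eps_x$-a.e., while $c\ge\varphi+\psi$ everywhere. The integral of $\varphi+\psi$ depends only on the marginals. Therefore
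\begin{equation}\label{eq:gap}
\operatorname{gap}(x,\pi^\eps_x)\le C\delta\qquad\text{for $m_0$-a.e. }x.
\end{equation}

Let $x$ be an atom. All the measures $\pi^\eps$ and $\pi$ have first marginal $m_0$, and $m_0(B_r(x)\setminus\{x\})\to0$ as $r\downarrow0$. Testing with functions localized in $B_r(x)$ thus gives $\pi^\eps_x\to\pi_x$. So \eqref{eq:gap} proves $(i)$.

For $(ii)$, let $Q^\eps$ be the image of $m_0$ under $x\mapsto(x,\rho_x,\pi^\eps_x)$. It is a measure on a compact space of triples $(x,\rho,\varpi)$. Let $Q$ be a limit point. The law of $(x,\rho)$ does not depend on $\eps$, so $\rho=\rho_x$ holds $Q$-a.e. The condition that $\varpi$ has first marginal $\rho$ is closed, so it also holds $Q$-a.e. By \eqref{eq:gap}, $\int\operatorname{gap}\,dQ=0$. Finally, the identity $\pi^\eps=\int\dirac_x\otimes\varpi\,dQ^\eps$ passes to the limit. Disintegrating $Q$ with respect to $x$ gives $(ii)$.
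\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:p2}

We start with the sufficient conditions for {\bf (T)} and with a stability estimate for approximate extremals. We then compare $\eta^\eps$ with an arbitrary element of $\EE$.

\begin{lemma}\label{lem:twist}
The map $w\mapsto D_vc(x,v,w)$ is injective if $\ell_x$ is quadratic, if $d=1$, or if $\alpha\Id\le D^2\ell_x\le7\alpha\Id$ for some $\alpha>0$.
\end{lemma}
\begin{proof}
The first case follows from \eqref{eq:quad}. In the other cases, suppose that $w_1\ne w_2$ give the same gradient. By Lemma \ref{lem:cell}, the function $z=(w_1+\xi_{x,v,w_1})-(w_2+\xi_{x,v,w_2})$ is bounded and solves
\[
z''=A(s)z-p,\qquad z(0)=z'(0)=0 .
\]
Here $p=D\ell_x(w_1)-D\ell_x(w_2)\neq0$, and $A(s)$ is an average of Hessians of $\ell_x$.

If $d=1$ and, say, $p>0$, then $z<0$ for small $s>0$, and $z''\le-p$ as long as $z\le0$. So $z$ is unbounded, a contradiction.

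In the third case let $k=2\sqrt\alpha$, so that $A-k^2\Id$ has operator norm at most $3\alpha$. Lemma \ref{lem:comp} gives $|z(s)|\le\alpha^{-1}|p|(1-e^{-\sqrt\alpha s})$. This inequality is strict for small $s>0$, because $z'(0)=0$. Two integrations by parts give $\int_0^\infty(z''-k^2z)e^{-ks}ds=0$. Hence
\[
\frac{|p|}k=\Big|\int_0^\infty(A-k^2\Id)z\,e^{-ks}ds\Big|<3|p|\Big(\frac1k-\frac1{k+\sqrt\alpha}\Big)=\frac{|p|}k,
\]
again a contradiction.
\end{proof}

\begin{lemma}\label{lem:gron}
Let $m$ be admissible and let $\sigma,\sigma_0\in\Sigma$ start from the same point, with $\RR_m(\sigma_0)=0$. Then
\[
\|\sigma-\sigma_0\|_{C^1}\le C\big(|P_{m,\sigma}(0)-P_{m,\sigma_0}(0)|+\RR_m(\sigma)\big).
\]
In particular, a minimizer of $J_m$ in $\Sigma$ is determined by its initial position and velocity.
\end{lemma}
\begin{proof}
Set $y=\sigma-\sigma_0$ and $p=P_{m,\sigma}-P_{m,\sigma_0}$. By {\bf (H2)}, we have $|\dot y|\le C(|y|+|p|+\RR_m(\sigma))$ and $|\dot p|\le C(|y|+|\dot y|)$. Gronwall's lemma gives the estimate. For a minimizer $\sigma$ from $x$ we have $P_{m,\sigma}(0)=D\ell_x(\dot\sigma(0))$, which gives the last statement.
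\end{proof}

For separated $L_0$ and two profiles $\eta,\eta'$ with flows $m,m'$, set
\begin{align*}
\BB(\eta,\eta')&=\int(J_m-J_{m'})\,d(\eta-\eta')\\
&=\int_0^T\!\!\int\big(F(x,m_t)-F(x,m'_t)\big)\,d(m_t-m'_t)\,dt\\
&\qquad+\int\big(g(x,m_T)-g(x,m'_T)\big)\,d(m_T-m'_T).
\end{align*}
Under {\bf (M)} we have $\BB\ge0$. The next lemma is the classical argument of Minty.

\begin{lemma}\label{lem:minty}
Assume {\bf (M)}. If $\eta,\eta'\in\EE$, then $\BB(\eta,\eta')=0$ and $\eta'$ is concentrated on minimizers of $J_{m^\eta}$. Moreover, $\EE$ is convex.
\end{lemma}
\begin{proof}
The number $\BB(\eta,\eta')\ge0$ is the sum of $\int J_{m^\eta}\,d(\eta-\eta')\le0$ and $\int J_{m^{\eta'}}\,d(\eta'-\eta)\le0$. So all three vanish, which proves the first claim.

By monotonicity, each $\eta\in\EE$ satisfies $\int J_{m^\zeta}\,d(\zeta-\eta)\ge0$ for all profiles $\zeta$ carried by $\Sigma$. The same then holds for a convex combination $\bar\eta$ of elements of $\EE$. Replace $\zeta$ by $\bar\eta+\tau(\zeta-\bar\eta)$, divide by $\tau$ and let $\tau\downarrow0$. This gives $\int J_{m^{\bar\eta}}\,d(\zeta-\bar\eta)\ge0$. The flow $m^{\bar\eta}$ is admissible, so we may take $\zeta$ to be given by a measurable selection of minimizers of $J_{m^{\bar\eta}}$. Hence $\bar\eta\in\EE$.
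\end{proof}

\begin{proposition}\label{prop:master}
Let $L_0$ be separated and let $\eta'\in\EE$ have flow $m'$. Then
\begin{multline}\label{eq:master}
\BB(\eta^\eps,\eta')+\int\big(J_{m'}-U_{m'}(x)\big)\,d\hat\eta^\eps\\
\le\delta\big(\CC(\eta')-\CC(\hat\eta^\eps)\big)+C\delta\Big(\delta+\int\RR_{m^\eps}\,d\eta'+\int\RR_{m'}\,d\hat\eta^\eps\Big).
\end{multline}
\end{proposition}
\begin{proof}
Since $J_{m^\eps}-J_{m'}=J^\eps_{m^\eps}-J^\eps_{m'}$ on $H^2$, the two equilibrium conditions give
\[
\BB(\eta^\eps,\eta')=\int\big(u^\eps(0,x,v)-J_{m^\eps}\big)\,d\eta'-\int\big(J^\eps_{m'}-U_{m'}(x)\big)\,d\eta^\eps .
\]
We bound the first integrand by \eqref{eq:U} and the second by \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
$(i)$ Let $\eta^\eps\to\eta$ along a sequence, and let $\eta'\in\EE$. By \eqref{eq:unif}, the last two integrals in \eqref{eq:master} tend to $\int\RR_{m^\eta}\,d\eta'$ and $\int\RR_{m'}\,d\eta$. Both limits are zero by Lemma \ref{lem:minty}. The left-hand side of \eqref{eq:master} is nonnegative. Dividing by $\delta$ and passing to the limit, we obtain $\CC(\eta)\le\CC(\eta')$.

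Now let $\eta$ be any minimizer of $\CC$ over $\EE$. Replace each $\pi_x$, measurably, by an optimal plan with the same marginals, and draw $\gamma$ from its conditional law under $\eta$ given $(x,\dot\gamma(0))$. The law of $\gamma$ is unchanged, so the new profile belongs to $\EE$. By minimality, $\pi_x$ is optimal for $m_0$-a.e.\ $x$.

$(ii)$ Let $\eta$ minimize $\CC$ over $\EE$. By the previous paragraph and {\bf (T)}, the velocity $\dot\gamma(0)$ is $\eta$-a.e.\ a function of $(x,v)$. By Lemma \ref{lem:gron}, so is $\gamma$. The average of two minimizers is a minimizer, by Lemma \ref{lem:minty}. It is therefore also concentrated on a graph, which forces the two minimizers to coincide.

By $(i)$, the whole family $\hat\eta^\eps$ converges to the unique minimizer. Approximate the map $(x,v)\mapsto\gamma_{x,v}$ in $L^1(\mu_0;\Gamma)$ by continuous maps. Since $(x,v)$ has law $\mu_0$ for every $\eps$, we deduce that
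\begin{equation}\label{eq:prob}
\int\|\hat\gamma-\gamma_{x,v}\|_{C^1}\,d\eta^\eps\to0 .
\end{equation}
Together with \eqref{eq:h2}, this gives the first convergence.

By Rademacher's theorem, $D_vu^\eps(0,x,v)$ exists $\mu_0$-a.e. At such a point let $\gamma$ be optimal, and let $V$ be as in \eqref{eq:EL}. Varying $\gamma$ in the directions $h(t)=tz$, $z\in\R^d$, and using \eqref{eq:var} and \eqref{eq:EL}, we find
\[
D_vu^\eps(0,x,v)=\delta\int_0^SV''(s)\,ds=-\delta V'(0).
\]
Let $w=\dot{\hat\gamma}(0)$. By \eqref{eq:layer}, the function $V-w-\xi_{x,v,w}$ is $O(\delta^{1/2})$ on $[0,1]$. Its second derivative is bounded, so its derivative at $0$ is $O(\delta^{1/4})$. Hence
\[
|\delta^{-1}D_vu^\eps(0,x,v)-D_vc(x,v,w)|\le C\delta^{1/4}.
\]
The second convergence follows from \eqref{eq:prob} and the continuity of $D_vc$.

$(iii)$ Let $\zeta$ be a profile carried by $\Sigma$, and let $\tilde\zeta$ be obtained from it by adding to each curve a function satisfying \eqref{eq:h}. The curves and the flows move by $O(\delta)$ in the uniform distance. By {\bf (P)} and the uniform continuity of $D_xF$ and $D_xg$ on compact sets,
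\[
\Phi^\eps(\tilde\zeta)-\Phi^0(\zeta)=\int J^\eps_n\,d\tilde\zeta-\int J_n\,d\zeta+o(\delta)
\]
for both $n=m^\zeta$ and $n=m^{\tilde\zeta}$, uniformly in $\zeta$. Write $\zeta^\eps$ for the image of $\zeta$ under $\sigma\mapsto\sigma^\eps$. We use \eqref{eq:L} with $n=m^\eps$, and the second inequality in \eqref{eq:U} with $n=m^\zeta$. This gives
\begin{align*}
\Phi^\eps(\eta^\eps)&\ge\Phi^0(\hat\eta^\eps)+\delta\,\CC(\hat\eta^\eps)-o(\delta),\\
\Phi^\eps(\eta^\eps)\le\Phi^\eps(\zeta^\eps)&\le\Phi^0(\zeta)+\delta\,\CC(\zeta)+o(\delta)\qquad\text{if }\zeta\in\EE .
\end{align*}
For any $\zeta$ carried by $\Sigma$, we have $\Phi^\eps(\zeta^\eps)\to\Phi^0(\zeta)$ by \eqref{eq:h}. So, by the first line, every limit $\eta$ minimizes $\Phi^0$ among all profiles carried by $\Sigma$, and in particular over $\EE$. If $\zeta\in\EE$ and $\Phi^0(\zeta)=\Phi^0(\eta)$, it follows that $\Phi^0(\hat\eta^\eps)\ge\Phi^0(\zeta)$. The two lines then yield $\CC(\eta)\le\CC(\zeta)$.
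\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{sec:p3}

An almost optimal approximate extremal can be far from a minimizer only where the value function has a large second difference. To make this precise, set
\[
\omega_m(x,r)=\max_{|z|\le r}\{2U_m(x)-U_m(x+z)-U_m(x-z)\}\ge0 .
\]

\begin{lemma}\label{lem:omega}
Let $m$ be admissible and $r>0$. There is a constant $C_1$, depending only on $d,M,R,T$, such that for $\sigma\in\Sigma$ and any minimizer $\sigma_0$ of $J_m$ from $x=\sigma(0)$,
\begin{equation}\label{eq:two}
r\|\sigma-\sigma_0\|_{C^1}\le C_1\big(J_m(\sigma)-U_m(x)+\omega_m(x,r)+r^2+r\RR_m(\sigma)\big).
\end{equation}
Under {\bf (D$_\theta$)},
\begin{equation}\label{eq:omega}
\int\omega_m(x,r)\,m_0(dx)\le Cr^{1+\theta}.
\end{equation}
\end{lemma}
\begin{proof}
Translating $\sigma$ by a constant vector $z$ gives
\begin{equation}\label{eq:transl}
U_m(x+z)\le J_m(\sigma)-\langle P_{m,\sigma}(0),z\rangle+C|z|^2 .
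\end{equation}
We add the same inequality for $\sigma_0$ and $-z$, and choose $z$ of length $r$ in the direction of $p=P_{m,\sigma}(0)-P_{m,\sigma_0}(0)$. The result is
\[
r|p|\le J_m(\sigma)-U_m(x)+\omega_m(x,r)+Cr^2 .
\]
Lemma \ref{lem:gron} now gives \eqref{eq:two}.

Inequality \eqref{eq:transl} also holds for a minimizer from any $x\in\R^d$. So $U_m$ is $C$-Lipschitz, and $f=C|\cdot|^2-U_m$ is convex. In particular $\omega_m\le Cr$, which proves \eqref{eq:omega} if $\theta=0$ or $r\ge1$.

Let $r<1$ and set $k(z)=f(x+z)+f(x-z)-2f(x)$. This function is convex, with $k\ge k(0)=0$, and $\omega_m(x,r)\le\max_{\oB_r}k$. For $|z|\le r$, the value $k(z)$ is at most the mean of $k$ over $B_r(z)$. That mean is at most $2^d$ times the mean over $B_{2r}$, and hence at most $2^d$ times the mean over $\partial B_{2r}$. On this sphere $k\le2r\,\partial_nk$. The divergence theorem, applied after mollification, yields
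\[
\omega_m(x,r)\le Cr^{2-d}\,\Delta f\big(\oB_{2r}(x)\big).
\]
Here $\Delta f$ is a nonnegative measure with $\Delta f(\oB_{R+2})\le C$. By Fubini's theorem,
\[
\int\omega_m(x,r)\,m_0(dx)\le Cr^{2-d}\sup_ym_0\big(\oB_{2r}(y)\big).
\]
This settles the first alternative in {\bf (D$_\theta$)}. The same computation with the Lebesgue measure gives $\|\omega_m(\cdot,r)\|_{L^1(B_R)}\le Cr^2$. Since $\omega_m\le Cr$, we get $\|\omega_m(\cdot,r)\|_{L^{1/\theta}(B_R)}\le Cr^{1+\theta}$, and H\"older's inequality settles the second alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
$(i)$ Let $m=m^\eps$, and let $\sigma_0$ minimize $J_m$ from $x\in\oB_R$. Let $\gamma$ minimize $J^\eps_m$ from $(x,v)$, with $|v|\le R$, and set $e=\|\hat\gamma-\sigma_0\|_{C^1}$. By \eqref{eq:U}, \eqref{eq:L} and the Lipschitz continuity of $c$,
\[
J_m(\hat\gamma)-U_m(x)\le C_2\delta(e+\delta).
\]
We take $r=2C_1C_2\delta$ in \eqref{eq:two} and absorb the term in $e$ on the left. This gives $e\le C(\delta+\delta^{-1}\omega_m(x,r))$. The curve $\sigma_0$ does not depend on $v$, and $\|\gamma-\hat\gamma\|_\infty\le C\delta$. So the same bound holds for $\Omega^\eps(x)$, and \eqref{eq:omega} gives $\int\Omega^\eps\,dm_0\le C\delta^\theta$.

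$(ii)$ Let $\eta'\in\EE$ have flow $m^0$, and set
\[
\Lambda=\int_0^T\|F(\cdot,m^\eps_t)-F(\cdot,m^0_t)\|_{W^{1,\infty}}dt+\|g(\cdot,m^\eps_T)-g(\cdot,m^0_T)\|_{W^{1,\infty}} .
\]
By {\bf (SM)}, $\Lambda^2\le C\BB(\eta^\eps,\eta')<\infty$. Also $|\RR_{m^\eps}-\RR_{m^0}|\le\Lambda$, so the last term of \eqref{eq:master} is at most $C\delta(\delta+\Lambda)$.

Glue $\eta^\eps$ and $\eta'$ along $(x,v)$. Denote by $\gamma$ and $\sigma_0$ the two curves, by $\mathbb E$ the integral against the glued measure, and set $e=\|\hat\gamma-\sigma_0\|_{C^1}$. Then $\CC(\eta')-\CC(\hat\eta^\eps)\le C_3\mathbb Ee$. We apply Lemma \ref{lem:omega} with the flow $m^0$ and $r=C_1C_3\delta$, and get
\[
C_3\delta\,\mathbb Ee\le\int\big(J_{m^0}-U_{m^0}(x)\big)\,d\hat\eta^\eps+C\delta^{1+\theta}+C\delta(\delta+\Lambda).
\]
The integral on the right cancels with the one on the left of \eqref{eq:master}. We are left with $\Lambda^2\le C(\delta^{1+\theta}+\delta\Lambda)$, whence
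\[
\Lambda\le C\delta^{(1+\theta)/2}.
\]

Clearly $|u_{m^\eps}-u^0|\le\Lambda$ and $u_{m^\eps}\le u^\eps$. Let $\sigma$ be optimal for $u_{m^\eps}(t,x)$. Add to it the function $h$ with $h(t)=0$ and $\dot h(\tau)=(v-\dot\sigma(t))e^{-(\tau-t)/\delta}$. By the bounds of Proposition \ref{prop:min}, this competitor shows that $u^\eps(t,x,v)\le u_{m^\eps}(t,x)+C\delta$. The estimate of $u^\eps-u^0$ follows.

Finally, \eqref{eq:U} and \eqref{eq:L} give $J_{m^\eps}(\hat\gamma)-J_{m^\eps}(\sigma_0)\le C\delta(e+\delta+\Lambda)$. Since $J_{m^\eps}-J_{m^0}$ is $\Lambda$-Lipschitz in the uniform norm, we deduce that
\[
J_{m^0}(\hat\gamma)-U_{m^0}(x)\le C_4(\delta+\Lambda)(e+\delta).
\]
Arguing as in $(i)$, with the flow $m^0$ and $r=2C_1C_4(\delta+\Lambda)$, we find $\mathbb Ee\le C(\delta+\Lambda)^\theta$. As $d_1(m^\eps_t,m^0_t)\le\mathbb Ee+C\delta$, this proves $(ii)$.

Part $(iii)$ is proved in Example \ref{ex:sharp} below.
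\end{proof}

\section{Examples}\label{sec:ex}

In this section $T=1$ and $L_0=\frac12|v|^2$, so that $c=\frac12|v-w|^2$ and the limit trajectories are the lines $x+tw$. Set $a=\delta\tanh(1/\delta)$, which is equivalent to $\sqrt\eps$. Among the curves from $(x,v)$ with $\gamma(1)=y$, the action $\frac12\int_0^1(\eps|\ddot\gamma|^2+|\dot\gamma|^2)\,dt$ is minimized by
\[
\dot\gamma(t)=w+(v-w)\frac{\cosh((1-t)/\delta)}{\cosh(1/\delta)},\qquad w=\frac{y-x-av}{1-a}.
\]
Thus each player chooses an endpoint $y$ that minimizes
\begin{equation}\label{eq:explicit}
\frac a2|v|^2+\frac{|y-x-av|^2}{2(1-a)}+g(y,m^\eps_1).
\end{equation}
In any dimension we fix a smooth radial function $G\ge-|y|$, with equality for $|y|\ge\frac12$. Then $\frac12|y|^2+G(y)$ is minimal exactly on the unit sphere. We also fix a smooth odd function $\chi:\R\to[-1,1]$ equal to $\sign y$ for $|y|\ge\frac12$.

\begin{example}[Every Brenier map occurs]\label{ex:brenier}
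Let $\rho$ and $\nu$ be compactly supported, with $\rho$ absolutely continuous. Take $\mu_0=\dirac_0\otimes\rho$ and
\[
g(y,m)=-\tfrac12|y|^2\vartheta(y)+k*(m-\nu)(y),
\]
where $k$ is a Gaussian and $\vartheta\in C^\infty_c(\R^d;[0,1])$ equals $1$ on the support of $\nu$. Every coupling of $\rho$ and $\nu$ defines an element of $\EE$. There are no others, because $\BB=0$ forces $m_1=\nu$. By Theorem \ref{thm:2}, the player with initial velocity $v$ follows in the limit the line $tD\phi(v)$, where $D\phi$ is the Brenier map from $\rho$ to $\nu$.
\end{example}

\begin{example}[Selection by the geometric median]
Let $d\ge2$, let $\mu_0$ be as above, and take $g(y,m)=G(y)+\langle Y(y),\int Y\,dm\rangle$, where $Y\in C_c^\infty$ and $Y(y)=y$ on $\oB_1$. Every centered probability measure on the unit sphere is the final distribution of an equilibrium. By Lemma \ref{lem:minty} there are no others.

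Let $b$ minimize $\int|v-b|\,d\rho$. On $\EE$ we have $\CC=\text{const}-\int\langle v-b,w\rangle\,d\pi$. The choice
\[
w=\frac{v-b}{|v-b|}
\]
maximizes the integrand pointwise, and it is centered by the first order condition for $b$. It is therefore the selected equilibrium. Here the limit flow $m^0$ itself depends on $\rho$.
\end{example}

\begin{example}[Memory with smooth data]\label{ex:smooth}
Let $\mu_0$ be smooth, with mean position $0$ and mean velocity $\bar v\ne0$. Take $\mathcal G(m)=G(\int y\,dm)$, so that $g(y,m)=\langle DG(\int y'\,dm),y\rangle$. By Jensen's inequality, the minimizers of $\Phi^0$ are the rigid translations with a unit velocity $w$, and they belong to $\EE$. On them $\CC=\text{const}-\langle\bar v,w\rangle$. By Theorem \ref{thm:2}$(iii)$, the minimizing equilibria converge to the translation with velocity $\bar v/|\bar v|$.
\end{example}

\begin{example}[Mixtures occur]\label{ex:mix}
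Let $d=3$. Let $x=(0,x_2,0)$ with $x_2$ uniform on $[0,1]$, and let $v$ be independent of $x$ and uniform on $[-1,1]^2\times[0,2]$. Set $b(m)=\min\{1,|\int y_3\,dm|\}$ and
\[
g(y,m)=G(y_1)+\chi(y_1)\,b(m)\sin\big(b(m)^{-1/4}y_2\big),
\]
where the last term is zero if $b(m)=0$. Assumptions {\bf (H1)}--{\bf (H3)} hold.

By \eqref{eq:explicit} we have $y_3=av_3$, so $b(m^\eps_1)=a$. It follows that $y_2=x_2+O(a^{3/4})$ and that $|y_1|\to1$ uniformly. Comparing $y$ with $(-y_1,y_2,y_3)$ in \eqref{eq:explicit} gives
\[
\sign(y_1)\big(v_1-\sin(a^{-1/4}x_2)\big)\ge-o(1).
\]
So $\sign y_1=\sign(v_1-\sin(a^{-1/4}x_2))$ outside a set of vanishing $\mu_0$-measure. The phase $a^{-1/4}x_2$ equidistributes modulo $2\pi$. In the limit, given $(x,v)$, we therefore have $w=(\pm1,0,0)$ with probabilities $\frac12\pm\frac1\pi\arcsin v_1$. Thus $\pi_x$ is not concentrated on a graph, and hence is not optimal. So Theorem \ref{thm:1}$(i)$ does not extend to all points, and {\bf (M)} cannot be dropped from Theorem \ref{thm:2}$(i)$.
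\end{example}

\begin{example}[Optimality of the exponents]\label{ex:sharp}
Let $d=1$, and let $m_0$ be the even measure with $m_0([-r,r])=r^\theta$ for $0<r\le1$. For $\theta=0$ it is $\dirac_0$. It satisfies {\bf (D$_\theta$)} with $N=1$. We take $\eps$ small and write $z=x+av$.

First let $g=G$. For $z\ne0$ the optimal endpoint is $z+(1-a)\sign z$. If $|x|<a$, the velocities $v=\pm1$ lead to endpoints at distance at least $1$. Hence $\int\Omega^\eps\,dm_0\ge a^\theta$, and the exponent $\theta/2$ is optimal.

Next let $\mu_0=m_0\otimes\dirac_1$ and
\[
g(y,m)=G(y)+\psi(y)\int\psi\,dm,\qquad\psi=\beta\chi+\vartheta,\qquad\beta=a^{(1-\theta)/2}.
\]
Here $\vartheta:\R\to[0,1]$ is smooth, vanishes on $(-\infty,4]$ and equals $1$ on $[5,\infty)$. This game depends on $\eps$, but it satisfies {\bf (H1)}--{\bf (H3)} and {\bf (SM)} with constants that do not. The classical game has an even equilibrium, with $\int\psi\,dm_1=0$. So $u^0(0,x)=-|x|-\frac12$.

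Let $\tau\in[\frac12,1]$ solve $\tau=(1-\tau)^\theta$, with $\tau=1$ if $\theta=0$. Set $q=\tau a^{(1+\theta)/2}$, so that $\beta q=\tau a$. Consider the terminal cost $G+q\psi$. Since $q\psi\to0$ uniformly, for $|x|\le1$ the minimizers of \eqref{eq:explicit} lie in $\{\frac12<|y|<4\}$. There the critical points are $y=z+(1-a)s$ with $s=\sign y$, and their cost is a constant minus $s(z-\tau a)$. It is therefore optimal to take $s=1$ if $x\ge-(1-\tau)a$, and $s=-1$ otherwise. The resulting final distribution satisfies
\[
\int\psi\,dm_1=\beta\,m_0\big([-(1-\tau)a,(1-\tau)a]\big)=\beta\tau a^\theta=q .
\]
So we have constructed an $\eps$-equilibrium.

From $(x,v)=(6,0)$ the optimal endpoint is $7-a$, where $\psi=1+\beta$. Hence
\[
u^\eps(0,6,0)-u^0(0,6)=\frac a2+(1+\beta)q\ge\frac12a^{(1+\theta)/2}.
\]
Since $a\sim\sqrt\eps$, the exponent $(1+\theta)/4$ is optimal. This completes the proof of Theorem \ref{thm:3}.
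\end{example}

\end{document}
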